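# NONCONVEX BOLZA PROBLEMS WITH FREE TIME AND GENERAL STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove necessary conditions for the generalized problem of Bolza on a variable interval, under a closed state constraint whose normal cones need not be pointed. The integrand is lower semicontinuous and has an Aubin property in time and state along the minimizer. It need not be convex in the velocity. At instants where pointedness fails, we require the optimal velocity and running cost to be locally bounded and to satisfy a condition of Mangasarian–Fromovitz type. The adjoint equation is tested against $C^2$ vector fields whose forward flows preserve the constraint, and the Weierstrass inequality holds for regular velocities in the span of these fields. Under additional endpoint and controllability conditions, the multiplier is essentially bounded away from zero. The results contain the main theorem of Loewen and Rockafellar, after a correction to one of its hypotheses which we show to be needed.

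**Key words.** Bolza problem, free time, state constraint, Euler–Lagrange inclusion, Erdmann condition, pointwise nontriviality.

**AMS subject classifications.** 49K21, 49K05, 49J52

## 1. Overview

We study the choice of a nondegenerate interval $[a,b]$ and an absolutely continuous arc $x\colon[a,b]\to\mathbb R^n$ in the problem

$$
\text{(P)}\qquad
\begin{aligned}
&\text{minimize}\quad l(a,x(a),b,x(b))+\int_a^bL(t,x(t),\dot x(t))\,dt\\
&\text{subject to}\quad x(t)\in X(t),\quad (t,x(t))\in\Omega\quad\forall t\in[a,b].
\end{aligned}
$$

Infinite values of $l$ and $L$ express endpoint and velocity constraints. The open set $\Omega$ localizes the problem.

Loewen and Rockafellar [12, Thm. 3.1] obtain for (P) a costate of bounded variation that satisfies the Euler–Lagrange, Hamiltonian and transversality conditions. Besides a subgradient condition intended to give an Aubin property, they assume that $L$ is convex in the velocity, that $L$ is epi-continuous, and that the normal cones to $\operatorname{gph}X$ along the minimizer are pointed. They leave open the question of pointwise nontriviality.

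Convexity was later removed from the Euler–Lagrange theory; see Ioffe [10, 11], Vinter and Zheng [17], Clarke [5], Bettiol, Boccia and Vinter [3], and, for free time, Vinter [16]. In that theory a state constraint is written as a Lipschitz inequality. Any closed set can be so written by means of its distance function, but the resulting conditions hold trivially once the arc meets a point with a non-pointed normal cone. This happens, for example, at every point of a constraint set with empty interior. Smooth equality constraints are treated by Arutyunov and Karamzin [2]. They can also be differentiated and handled as mixed constraints, as in Clarke and de Pinho [6].

Pointwise nontriviality was established by Arutyunov and Aseev [1] for Lipschitz differential inclusions with compact convex values. Later work on degeneracy includes that of Palladino and Vinter [13] and, without convexity, of Bettiol and Vinter [4].

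Our main result, Theorem 1.3, dispenses with convexity and epi-continuity, and replaces pointedness by a strictly weaker condition (Q). That condition puts no restriction on the closed set $\operatorname{gph}X$ by itself. Section 2 recovers the conclusions of [12], and Section 3 gives pointwise nontriviality in the new setting. Section 4 examines the hypotheses and the form of the conclusions, and Section 5 contains the main proofs. We do not treat merely measurable time dependence, and we do not claim the endpoint Hamiltonian identities of [1, 13].

**1.1. Normals and Tangent Fields.** We write $z=(t,x)$ and $S=\operatorname{gph}X$. The symbols $N_C$, $\partial$ and $\partial^\infty$ denote limiting normals, subgradients and singular subgradients [15]. Further, $\overline N_S=\operatorname{cl\,co}N_S$, $\Psi_C$ is the indicator of $C$, and $\mathbb B$ is the closed unit ball.

A *tangent field* is a compactly supported $C^2$ map $\phi\colon\mathbb R^{1+n}\to\mathbb R^{1+n}$ such that $\langle\nu,\phi(z)\rangle\le0$ for all $z\in S$ and $\nu\in N_S(z)$. Sums of tangent fields are tangent, as are their products with nonnegative smooth functions. For $z\in S$ put

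$$
\mathcal T(z)=\{\phi(z):\phi\text{ is a tangent field}\},\qquad \mathcal N(z)=\mathcal T(z)^\circ,\qquad \Lambda(z)=\mathcal T(z)^\perp .
$$

Thus $\mathcal N(z)\supseteq\overline N_S(z)$, and $\Lambda(z)$ is the largest subspace contained in $\mathcal N(z)$.

Suppose that $N_S(z)$ is pointed. Then $\overline N_S(z)^\circ$ has interior points. Each such point has negative inner product with every nonzero normal at $z$, hence with every nonzero normal nearby, and a cutoff turns it into a tangent field. So $\mathcal N(z)=\overline N_S(z)$. It follows that $\Lambda(z)=\{0\}$ exactly when $N_S(z)$ is pointed.

One also has $\mathcal N(z)=N_S(z)$ when $S$ is locally the image of a closed convex set $D$, of any dimension, under a $C^3$ diffeomorphism. To see this, transport and cut off the fields $y\mapsto y_0-y$, $y_0\in D$.

**1.2. Hypotheses.** Let $\bar x$, on $I=[\bar a,\bar b]$, solve (P) with finite cost. Put $\bar z(t)=(t,\bar x(t))$, and take $\Omega$ to be the open $\rho$-neighbourhood of $\bar z(I)$. Write

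$$
E(z)=\operatorname{epi}L(z,\cdot),\qquad \bar L(t)=L(\bar z(t),\dot{\bar x}(t)),\qquad \bar e(t)=(\dot{\bar x}(t),\bar L(t)).
$$

Elements of $E(z)$ are always written $e=(v,\gamma)$.

**(A1)** *The functions $l$ and $L$ take values in $\mathbb R\cup\{\infty\}$ and are lower semicontinuous, near $(\bar z(\bar a),\bar z(\bar b))$ and on $\Omega\times\mathbb R^n$ respectively. The set $S$ is closed.*

**(A2)** *There are $\delta\in(0,1]$ and $\kappa>0$ such that the following holds for almost every $t$, with*
$$
\|(v,\gamma)\|_t=\frac1\delta\left(\frac{|v|^2}{(1+|\dot{\bar x}(t)|)^2}+\frac{\gamma^2}{(1+|\bar L(t)|)^2}\right)^{1/2}.
$$
*If $y,y'$ are at distance less than $\rho$ from $\bar z(t)$, and $e\in E(y)$ obeys $\|e-\bar e(t)\|_t\le1$, then some $e'\in E(y')$ obeys $\|e'-e\|_t\le\kappa|y'-y|$.*

Section 4 relates (A2) to hypothesis (H4) of [12]. For $e\in E(z)$ and $\lambda\ge0$, define

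$$
D_\lambda(z,e)=\{(\omega,q):\ (\omega,p,-\lambda)\in N_{\operatorname{epi}L}(z,e),\ \ q=(\lambda\gamma-\langle p,v\rangle,\,p)\}.
$$

We call $e$ *regular* at $z\in S\cap\Omega$ if

$$
(\omega,q)\in D_0(z,e),\quad q\in\Lambda(z)\quad\Longrightarrow\quad(\omega,q)=0.
$$

We call it *accessible* if, in addition, $(1,v)\in\Lambda(z)^\perp=\operatorname{span}\mathcal T(z)$. When $N_S(z)$ is pointed, both notions reduce to Mordukhovich's criterion for the Aubin property of $E$ at $(z,e)$.

A point $e$ is an *essential value* of $\bar e$ at $t$ if each neighbourhood of $(t,e)$ contains $(t',\bar e(t'))$ for a set of $t'$ of positive measure. Such pairs $(t,e)$ form a closed set, which contains $(t,\bar e(t))$ for almost every $t$.

**(Q)** *If $t\in I$ and $N_S(\bar z(t))$ is not pointed, then $\bar e$ is essentially bounded near $t$, and its essential values at $t$ are regular at $\bar z(t)$.*

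Condition (Q) is vacuous under the constraint qualification of [12]. It holds for every closed $S$ when $\bar x$ is Lipschitz and $L$ is finite and locally Lipschitz, since then $D_0=\{0\}$. In general it asks that the velocity constraints be transversal to the directions in which $S$ permits variations.

**1.3. Theorem.** *Assume* (A1), (A2) *and* (Q). *Then there are $\lambda\in\{0,1\}$, a bounded measurable function $q=(-h,p)\colon I\to\mathbb R^{1+n}$, and an integrable function $\omega\colon I\to\mathbb R^{1+n}$ such that*
$$
\lambda+|q(\bar a)|+|q(\bar b)|+\|q\|_{L^1}>0
$$
*and the following conditions hold.*

(a) *For almost every $t$,*
$$
(\omega(t),q(t))\in\operatorname{co}\{(\omega',q')\in D_\lambda(\bar z(t),\bar e(t)):\ q'-q(t)\in\Lambda(\bar z(t))\}.
$$

(b) *For every tangent field $\phi$,*
$$
\Big[\langle q,\phi(\bar z)\rangle\Big]_{\bar a}^{\bar b}\le\int_{\bar a}^{\bar b}\big(\langle\omega,\phi(\bar z)\rangle+\langle q,\nabla\phi(\bar z)\dot{\bar z}\rangle\big)\,dt .
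$$

(c) *For almost every $t$, one has $h(t)=\langle p(t),\dot{\bar x}(t)\rangle-\lambda\bar L(t)$, and*
$$
\langle p(t),v\rangle-\lambda\gamma\le h(t)\quad\text{for every }(v,\gamma)\text{ accessible at }\bar z(t).
$$

(d) *The vector $(q(\bar a),-q(\bar b))$ belongs to $\partial l(\bar z(\bar a),\bar z(\bar b))$ if $\lambda=1$, and to $\partial^\infty l(\bar z(\bar a),\bar z(\bar b))$ if $\lambda=0$.*

As in [12], the endpoint values of $q$ need not be limits of its interior values.

**1.4. Conservation Laws.** Apply (b) to $\chi(t)\phi(z)$, where $\chi\ge0$ approximates the characteristic function of $[t_1,t_2]$. This gives

$$
\Big[\langle q,\phi(\bar z)\rangle\Big]_{t_1}^{t_2}\le\int_{t_1}^{t_2}\big(\langle\omega,\phi(\bar z)\rangle+\langle q,\nabla\phi(\bar z)\dot{\bar z}\rangle\big)\,dt \tag{1.1}
$$

whenever $t_1<t_2$ are Lebesgue points of $q$ or endpoints of $I$. Equality holds if $-\phi$ is also tangent.

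In particular, if $X$ is any fixed closed set, then after a change on a null subset of $(\bar a,\bar b)$ the function $h$ is absolutely continuous on $I$, and $-\dot h$ is the time component of $\omega$. If $L$ is also autonomous, then $h$ is constant.

**1.5. Convex Integrands.** If $L$ is convex in $v$, the inequality in (c) holds on all of $E(\bar z(t))$. Indeed, a normal $(\omega',p',-\lambda)$ at $(\bar z(t),\bar e(t))$ is a limit of proximal normals $(\omega_k,p_k,-\lambda_k)$ at points $(y_k,e_k)$, and $(p_k,-\lambda_k)$ supports the convex set $E(y_k)$ at $e_k$. By (A2), each point of $E(\bar z(t))$ near $\bar e(t)$ is a limit of points of $E(y_k)$. Hence $(p',-\lambda)$ supports $E(\bar z(t))$ at $\bar e(t)$ locally, and so globally. This property survives the convex combinations in (a).

## 2. Problems with Pointed Normal Cones

Let $H(z,p)=\sup_v\{\langle p,v\rangle-L(z,v)\}$. A vector measure is called $\overline N_S(\bar z(t))$-valued if its density with respect to its total variation lies in that cone almost everywhere.

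**2.1. Corollary.** *Assume* (A1) *and* (A2), *and let $N_S(\bar z(t))$ be pointed for every $t\in I$. Then in Theorem 1.3 the function $q$ can be taken to have bounded variation, the measure $dq-\omega\,dt$ is $\overline N_S(\bar z(t))$-valued, and*
$$
\omega(t)\in\operatorname{co}\{\omega':(\omega',p(t),-\lambda)\in N_{\operatorname{epi}L}(\bar z(t),\bar e(t))\}\quad\text{a.e.}
$$
*If also $L$ is convex in $v$, $E$ is continuous, and $\lambda=1$, then almost everywhere $h(t)=H(\bar z(t),p(t))$ and the displayed set equals*
$$
\operatorname{co}\{\omega':(-\omega',\dot{\bar x}(t))\in\partial H(\bar z(t),p(t))\}.
$$

*Proof.* Here $\Lambda=\{0\}$, so the inclusion is (a). Fix $\xi\in\mathbb R^{1+n}$, and consider the relatively open set of times at which $\xi\in\operatorname{int}\overline N_S(\bar z(t))^\circ$. By §1.1 and (1.1), the function $\langle q(t)-\int_{\bar a}^t\omega,\xi\rangle$ is locally nonincreasing there, off a null subset of $(\bar a,\bar b)$. Using $1+n$ independent vectors $\xi$ near each time gives bounded variation. Using all rational $\xi$ gives the assertion about the measure.

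The identity for $h$ follows from §1.5. The two convex hulls agree by Rockafellar's theorem [14, Thm. 1.1]. That theorem applies to lower semicontinuous integrands that are convex in $v$ and epi-continuous in $z$, at points where $(\omega',0)\in\partial^\infty L$ forces $\omega'=0$. The last condition follows from (A2). ∎

These are the normal and singular conclusions of [12, Thm. 3.1].

## 3. Pointwise Nontriviality

If an endpoint is prescribed on the boundary of $S$, then Theorem 1.3, like [12, Thm. 3.1], is satisfied by a multiplier carried by that endpoint alone. To exclude this, we introduce the following condition at $\bar z(\bar a)$.

**(E)**
1. *Near the optimal endpoints, $l(z_0,z_1)<\infty$ implies $z_0\in S$.*
2. *No two distinct points of $S$ near $\bar z(\bar a)$ differ by an element of $\Lambda(\bar z(\bar a))$.*
3. *Some $e_a=(v_a,\gamma_a)$, regular at $\bar z(\bar a)$, has $(1,v_a)\in\operatorname{ri}\mathcal T(\bar z(\bar a))$.*

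Condition (E) at $\bar z(\bar b)$ is the same, with $z_1\in S$ in item 1 and $-(1,v_b)\in\operatorname{ri}\mathcal T(\bar z(\bar b))$ in item 3.

Item 1 can always be arranged by adding an indicator to $l$; conclusion (d) then refers to the new $l$. Item 2 holds when the normal cone is pointed, and for the images of convex sets described in §1.1. Item 3 asks for one velocity pointing relatively inward.

We also use a controllability condition at an instant $t$, modelled on those of [1].

**(C)** *For each $\nu\in\mathcal N(\bar z(t))\setminus\Lambda(\bar z(t))$, the quantity $\langle\nu,(1,v)\rangle$ takes both signs as $(v,\gamma)$ ranges over the points accessible at $\bar z(t)$.*

**3.1. Theorem.** *Assume* (A1), (A2) *and* (Q). *Suppose that each of $\bar z(\bar a)$ and $\bar z(\bar b)$ either is interior to $S$ or satisfies* (E). *Then the multiplier in Theorem 1.3 can be chosen so that*
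$$
\lambda+\|q\|_{L^1}>0 .
$$
*If* (C) *holds at every $t\in(\bar a,\bar b)$, then $\lambda+|q(t)|$ is essentially bounded away from zero on each compact subinterval of $(\bar a,\bar b)$. If* (C) *holds at every $t\in I$, it is essentially bounded away from zero on $I$.*

In the pointed case, the last conclusion says that no limit of a singular costate from inside $(\bar a,\bar b)$ vanishes. This is the kind of statement sought at the end of [12].

If $S$ is a $C^3$ manifold of positive codimension, then (C) is vacuous, and (Q) supplies item 3 through an essential value of $\bar e$. Only item 1 then remains to be imposed.

## 4. The Role of the Hypotheses

We begin with a subgradient test for (A2).

**4.1. Proposition.** *Assume* (A1). *Suppose there are $\delta',\kappa'>0$ such that, for almost every $t$,*
$$
|\omega|\le\kappa'\big(1+|p|+|\langle p,v\rangle-L(y,v)|\big)\qquad\forall(\omega,p)\in\partial L(y,v)
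$$
*whenever*
$$
|y-\bar z(t)|<\rho,\quad |v-\dot{\bar x}(t)|<\delta'(1+|\dot{\bar x}(t)|),\quad L(y,v)-\bar L(t)<\delta'(1+|\bar L(t)|).
$$
*Then* (A2) *holds after $\rho$ is decreased.*

*Proof.* Take $\delta=\min\{1,\delta'/3\}$. Let $(\omega,p,-\lambda)$ be a proximal normal to $\operatorname{epi}L$ at $(y,e)$, where $|y-\bar z(t)|<\rho$ and $\|e-\bar e(t)\|_t<3$.

If $\lambda>0$, then $\gamma=L(y,v)$ and the assumed inequality applies to $(\omega,p)/\lambda$. If $\lambda=0$, the vector is also a proximal normal at $(y,v,L(y,v))$. Then $(\omega,p)$ is a limit of vectors $\lambda_k(\omega_k,p_k)$, where $\lambda_k\downarrow0$ and the assumed inequality applies to the subgradients $(\omega_k,p_k)$. In both cases
$$
|\omega|\le\kappa'\big((1+|v|)|p|+(1+|\gamma|)\lambda\big)\le\kappa\|(p,\lambda)\|_t^*,
$$
where $\kappa=8\kappa'/\delta$ and the star denotes the dual norm. The estimate passes to limiting normals.

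Fix $e$ with $\|e-\bar e(t)\|_t\le1$. Let $f(y)$ be the minimum of $1$ and the $\|\cdot\|_t$-distance from $e$ to $E(y)$. This function is lower semicontinuous. Let $\omega$ be a proximal subgradient of $f$ at $y$. If $f(y)=1$, then $\omega=0$. Otherwise the sum rule, applied at a nearest point of $E(y)$, gives a normal $(\omega,p,-\lambda)$ with $\|(p,\lambda)\|_t^*\le1$. Thus $|\omega|\le\kappa$ in all cases, and $f$ is $\kappa$-Lipschitz on the ball [7, Ch. 1]. Decreasing $\rho$ below $1/(2\kappa)$ gives (A2). ∎

For convex integrands, this test is hypothesis (H4) of [12] with one change: there the last restriction is imposed on $|L(y,v)-\bar L(t)|$. That two-sided form does not suffice.

**4.2. Example** (Theorems 1.4 and 3.1 of the preprint [12] fail as printed). Let $n=1$ and $X\equiv\mathbb R$. Define $L$ through
$$
E(t,x)=\{(v,\gamma):\gamma\ge-1,\ v\ge-t^2\gamma,\ v\ge g(t,x)\},\qquad g(t,x)=|x|+4\sqrt{(|x|-t^2)^+}.
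$$
Let $l$ be the indicator of the conditions $a=-1$, $b=1$, $x(b)\le x(a)/10$. Take $\bar x=0$ and $\rho=1$.

The multifunction $E$ is continuous and convex-valued, and $\bar L(t)=0$ for $t\neq0$. Where $|L(t,x,v)|<1/2$, one has $t\ne0$ and $|x|\le v<t^2/2$, and locally $L=-v/t^2+\Psi_{\{v\ge|x|\}}$. Subgradients at such points obey $|\omega|\le3|p|$. So (H1)–(H5) of [12] hold as printed.

Admissible arcs are nondecreasing, so any admissible $x\ne\bar x$ is negative throughout. But $-x(-1)<2$, and $\dot x\ge4|t|$ wherever $-x\ge2t^2$. Hence $-x\le2t^2$ on $[-1,0]$, which gives $x(0)\ge0$. Thus $\bar x$ is the only admissible arc.

The normal conditions require $p(t)\le-1/t^2$, which is impossible for bounded $p$. The singular conditions require $h=0$, $|\dot p|\le|p|$ and $|p(1)|=10|p(-1)|$. Since $\exp(2)<10$, they force $p=0$.

The remaining examples concern Theorem 1.3.

**4.3. Examples.** Let $n=1$ and $X\equiv\{0\}$, and let $l$ be the indicator of $a=-1$, $b=1$. Each integrand below satisfies (A1) and (A2). In each case $\lambda=0$ forces the zero multiplier, by (a), (d) and §1.4.

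(i) *The costate need not have bounded variation.* For $L=|v-t^2\sin(1/t)|$, condition (Q) holds and $p(t)=-\operatorname{sign}\sin(1/t)$ almost everywhere.

(ii) *Without convexity,* (c) *does not extend to all velocities.* For $L=(v^2-1)^2$, condition (Q) holds, $p=0$, and $h=-1<0=H$.

(iii) *Condition* (Q) *cannot be omitted, even at one instant.* Let $E(t,x)=\{(t^2\sigma,\gamma):|\sigma|\le1,\ \gamma\ge\sigma\}$. Then (Q) fails only at $t=0$. With $\lambda=1$, condition (a) gives $p(t)=1/t^2$, which is not even integrable.

**4.4. Example** (Clarke's cone cannot replace $\mathcal N$). For $j\ge1$, choose smooth functions $\chi_j\ge0$ supported in $2^{-j-1}\le|x_1|\le2^{1-j}$, with $|\chi_j'|=O(2^j)$ and $\sum_j\chi_j=1$ for $0<|x_1|\le1/2$. Put
$$
f(t,x_1)=\sum_j\chi_j(x_1)\,4^{-j}\sin(2\pi3^jt),\qquad S=\{(t,x_1,x_2):x_2=f(t,x_1)\}.
$$
The function $f$ is $C^1$, and both $f$ and $\nabla f$ vanish where $x_1=0$. On the fixed interval $[0,1]$, minimize $-x_1(0)+\int|\dot x_2|$ subject to $\dot x_1=0$ and the state constraint.

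If $x_1\equiv c$ with $0<|c|\le1/2$, choose $j$ with $\chi_j(c)\ge1/2$. Then
$$
\int_0^1|\dot x_2|\,dt\ge\int_0^1f_t(t,c)\cos(2\pi3^jt)\,dt\ge\frac\pi2\Big(\frac34\Big)^j>|c|.
$$
So $\bar x=0$ is a local solution. Along it, $\overline N_S$ is the $x_2$-axis, and (Q) would hold if $\Lambda$ were that axis.

An adjoint equation with reaction in $\overline N_S$ would make $h$ and $p_1$ constant on $[0,1]$. Transversality gives $p(0)=(-\lambda,0)$ and $p(1)=0$, so $\lambda=0$ and $p_1=0$. Condition (a) then makes the whole multiplier vanish.

## 5. Proofs of the Main Results

We move $\bar z$ along the flows of finitely many tangent fields, and take the flow times as new state variables. The constraint $S$ is thereby replaced by sign constraints. We prove a multiplier rule for the resulting system and then let the number of fields grow.

Time is made a state variable, as in [12]. The insertion of extra pieces of trajectory at variable speed follows the $v$-change of Dubovitskii and Milyutin (see [8]). Lemma 5.2 is related to Clarke's lifting device [5], and Proposition 5.3 belongs to the same family as the rules in [3, 6, 11].

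**Two Lemmas.**

**5.1. Lemma.** *Let $w_0\in C$, with $C\cap(w_0+\varrho\mathbb B)$ closed. Let $A$ be a matrix and $\kappa_1>0$ a constant such that $|\nu|\le\kappa_1|A^{\mathsf T}\nu|$ whenever $\nu\in N_C(w)$ and $|w-w_0|<\varrho$. If $|w_1-w_0|<\varrho/(2+2\kappa_1|A|)$, then $w_1+Au\in C$ for some $u$ with $|u|\le2\kappa_1|w_1-w_0|$.*

*Proof.* Replace $C$ by its intersection with the closed ball, and let $u$ minimize $d_C(w_1+Au)+|u|/(2\kappa_1)$. Comparison with $u=0$ gives the bound on $|u|$. It also shows that a point $w\in C$ nearest to $w_1+Au$ obeys $|w-w_0|<\varrho$. If $w\ne w_1+Au$, the unit normal $\nu$ in the direction $w_1+Au-w$ satisfies $|A^{\mathsf T}\nu|\le1/(2\kappa_1)$, a contradiction. ∎

**5.2. Lemma.** *Let $F$ have closed graph over a closed ball $Y$. Let $\|\cdot\|$ be a norm, and let $\mu$ bound $|(1,e)|$ on the set $\|e-e_0\|\le1$. Suppose that for $y,y'\in Y$, each $e\in F(y)$ in this set admits $e'\in F(y')$ with $\|e'-e\|\le\kappa|y'-y|$. Then for $\alpha>0$, the multifunction*
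$$
G(y)=\{0\}\cup\{r(1,e):e\in F(y),\ 0\le r\le2\alpha(1-\|e-e_0\|)\}
$$
*has compact graph and is Lipschitz on $Y$ with Euclidean rank $4\alpha\mu\kappa$.*

*Proof.* Compactness is clear. Given $r(1,e)\in G(y)$ with $r>0$, choose $e'$ as stated and put $r'=\min\{r,2\alpha(1-\|e'-e_0\|)^+\}$. Then $r'(1,e')\in G(y')$ and $r-r'\le2\alpha\kappa|y'-y|$. Since $|\cdot|\le\mu\|\cdot\|$,
$$
|r(1,e)-r'(1,e')|\le(r-r')\mu+2\alpha\mu\|e'-e\|\le4\alpha\mu\kappa|y'-y|.\qquad∎
$$

Consequently, normals $(\omega,\zeta)$ to $\operatorname{gph}G$ over $\operatorname{int}Y$ obey $|\omega|\le4\alpha\mu\kappa|\zeta|$.

**A Multiplier Rule.** Consider Lipschitz arcs $\xi$ on $[0,T]$, with $\|\xi\|_\infty\le\varrho$, subject to

$$
W(s,\xi,\xi')\in C(s)\ \text{ a.e.},\qquad \xi_j\ge0\quad(j\le J). \tag{5.1}
$$

Here $W(s,\xi,u)=W_0(s,\xi)+A(s,\xi)u$. The maps $W_0$ and $A$ are measurable in $s$ and $C^1$ in $\xi$, and they and their $\xi$-derivatives are bounded. The multifunction $C$ is measurable and closed-valued. Let $B$ be a $C^1$ map, and let $C_0$ be a closed set containing $B(0,0)$.

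**5.3. Proposition.** *Let $U(s)\subseteq M\mathbb B$ be measurable and closed-valued, with $0\in U(s)$ and $W(s,0,U(s))\subseteq C(s)$. Assume that for almost every $s$,*
$$
|\nu|\le\kappa_1|A(s,0)^{\mathsf T}\nu|\quad\text{if }\nu\in N_{C(s)}(w)\text{ and }\operatorname{dist}(w,W(s,0,U(s)))<\varrho. \tag{5.2}
$$
*Assume also that for some vectors $\sigma_k\to0$, no solution of* (5.1) *has $B(\xi(0),\xi(T))+\sigma_k\in C_0$. Then there are $\nu\in L^\infty$ and $\nu_0\in N_{C_0}(B(0,0))$, not both zero, such that:*

(i) *$\nu(s)\in\operatorname{co}\{\nu'\in N_{C(s)}(W(s,0,0)):A(s,0)^{\mathsf T}(\nu'-\nu(s))=0\}$ almost everywhere;*

(ii) *for almost every $s$, $\langle\nu(s),A(s,0)u\rangle\le0$ for all $u\in U(s)$;*

(iii) *for every Lipschitz $\eta$ with $\eta_j\ge0$ for $j\le J$,*
$$
\int_0^T\langle\nu,W_\xi(s,0,0)\eta+A(s,0)\eta'\rangle\,ds+\langle\nu_0,\nabla B(0,0)(\eta(0),\eta(T))\rangle\ge0 .
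$$

*Proof. Step 1: penalization.* Fix $\delta_1\in(0,1/2)$ with $8\delta_1\sup|A|<\varrho$, and put $g(s,u)=(d_{U(s)}(u)-\delta_1)^+$. Consider the arcs with $\|\xi\|_\infty\le\varrho$, $|\xi'|\le M+1$, and $\xi_j\ge0$ for $j\le J$. They form a complete metric space under the norm $|\xi(0)|+\|\xi'\|_1$. On this space define
$$
V_k(\xi)=\int_0^Td_{C(s)}(W(s,\xi,\xi'))^2\,ds+d_{C_0}\big(B(\xi(0),\xi(T))+\sigma_k\big)^2,
$$
$$
F_k(\xi)=\sqrt{V_k(\xi)}+\Theta\int_0^Tg(s,\xi')\,ds+k^{-2}\sum_{j\le J}\int_0^T\frac{ds}{\xi_j}.
$$
The constant $\Theta$ will be chosen in Step 3. By assumption, $V_k>0$ everywhere.

The functional $F_k$ is nonnegative and lower semicontinuous, and its value at the constant arc $(1/k,\dots,1/k)$ tends to zero. Ekeland's principle [9] gives $\varepsilon_k\to0$ and arcs $\xi_k\to0$ such that $\xi_k$ minimizes $F_k+\varepsilon_k\operatorname{dist}(\cdot,\xi_k)$.

A nonnegative Lipschitz function with integrable reciprocal has no zero. So for large $k$, neither the sign constraints nor the bound on $\|\xi\|_\infty$ is active at $\xi_k$.

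*Step 2: conditions at $\xi_k$.* Put $\Delta_k=\sqrt{V_k(\xi_k)}$. Choose measurably a point $w_k(s)\in C(s)$ nearest to $W(s,\xi_k,\xi_k')$, and set
$$
\nu_k(s)=\big(W(s,\xi_k,\xi_k')-w_k(s)\big)/\Delta_k\in N_{C(s)}(w_k(s)).
$$
Define $\nu_{0k}$ in the same way from the endpoint term. Then
$$
\|\nu_k\|_2^2+|\nu_{0k}|^2=1. \tag{5.3}
$$
Let $\mu_k$ have components $k^{-2}\xi_{k,j}^{-2}$ for $j\le J$, and zero components otherwise. With derivatives evaluated along $\xi_k$, define $\beta_k$ by
$$
\beta_k'=W_\xi^{\mathsf T}\nu_k-\mu_k,\qquad \beta_k(T)=-(\nabla_2B)^{\mathsf T}\nu_{0k}. \tag{5.4}
$$

We may majorize $\sqrt{V_k}$ by $V_k/(2\Delta_k)+\Delta_k/2$, and each distance by the distance to the selected nearest point. These bounds are exact at $\xi_k$. Adding small constants to $\xi_k$ therefore gives
$$
|\beta_k(0)-(\nabla_1B)^{\mathsf T}\nu_{0k}|\le\varepsilon_k. \tag{5.5}
$$

Moreover, for almost every $s$, the point $\xi_k'(s)$ minimizes over $(M+1)\mathbb B$ the function
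$$
R_k(s,u)=\frac{d_{C(s)}(W(s,\xi_k,u))^2}{2\Delta_k}+\Theta g(s,u)+\varepsilon_k|u-\xi_k'|-\langle\beta_k,u\rangle .
$$
To see this, replace $\xi_k'$ by a constant $u$ on a set $Z$ of small measure, keeping the initial value. The state changes uniformly by $O(|Z|)$. Use the nearest-point bounds off $Z$ and in the endpoint term, and integrate by parts using (5.4). The perturbed functional increases by at most
$$
\int_Z[R_k(s,u)-R_k(s,\xi_k')]\,ds+o(|Z|).
$$
So the integrand cannot be below a negative constant on a set of positive measure. Letting $u$ range over a countable dense set proves the claim.

*Step 3: bounds.* Since $\mu_k\ge0$, relations (5.3)–(5.5) bound $\|\mu_k\|_1$. Hence, for large $k$, they bound the supremum and the variation of $\beta_k$ by a constant $K$ independent of $\Theta$. Choose $\Theta>(K+1)(2M+2)/\delta_1$.

For large $k$, (5.2) holds with $A(s,\xi_k)$ and $2\kappa_1$ in place of $A(s,0)$ and $\kappa_1$. By Lemma 5.1, each $u\in U(s)$ admits $\tilde u$ with $W(s,\xi_k,\tilde u)\in C(s)$ and $|\tilde u-u|=O(\|\xi_k\|_\infty)$, uniformly in $s$ and $u$. Comparing the values of $R_k$ at $\xi_k'$ and $\tilde u$ gives
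$$
\Theta g(s,\xi_k')+\langle\beta_k,\tilde u-\xi_k'\rangle\le(2M+2)\varepsilon_k. \tag{5.6}
$$
It follows that $d_{U(s)}(\xi_k')<2\delta_1$. Thus $\xi_k'$ is interior to $(M+1)\mathbb B$, and (5.2) applies at $w_k(s)$.

The first-order condition for $R_k$ now gives
$$
|A(s,\xi_k)^{\mathsf T}\nu_k-\beta_k|\le\varepsilon_k+\Theta\,\mathbf 1_{\{|\xi_k'|\ge\delta_1\}}. \tag{5.7}
$$
Together with (5.2), this bounds $\nu_k$ in $L^\infty$.

*Step 4: the limit.* Along a subsequence, $\xi_k'\to0$ almost everywhere, $\beta_k\to\beta$ pointwise, $\nu_k\to\nu$ weakly*, and $\nu_{0k}\to\nu_0$. For almost every $s$, each cluster point $\nu'$ of $\nu_k(s)$ is normal to $C(s)$ at $W(s,0,0)$. By (5.7) it satisfies $A(s,0)^{\mathsf T}\nu'=\beta(s)$. Mazur's lemma gives $A(s,0)^{\mathsf T}\nu=\beta$ and (i). Inequality (5.6) gives (ii).

For (iii), pair (5.4) with $\eta$, integrate by parts, use $\langle\mu_k,\eta\rangle\ge0$ and (5.5), and pass to the limit.

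Finally, suppose $\nu=0$. Then $\beta=0$ almost everywhere, so (5.2) and (5.7) give $\nu_k\to0$ in $L^2$. By (5.3), $|\nu_0|=1$. ∎

**The Erdmann Transform.** From now on (A1), (A2) and (Q) are in force. Put
$$
\mathcal K=\{(y,r(1,e)):y\in\Omega,\ r>0,\ e\in E(y)\}.
$$
The map $(y,r,e)\mapsto(y,r,re)$ is a diffeomorphism for $r>0$, so
$$
(\omega,q,-\lambda)\in N_{\mathcal K}(y,r(1,e))\iff\lambda\ge0\ \text{ and }\ (\omega/r,q)\in D_\lambda(y,e). \tag{5.8}
$$

Let $(z,c)$ be a Lipschitz curve such that, almost everywhere, either $(z,z',c')\in\mathcal K$ or $(z',c')=0$. Let $\theta$ be the time component of $z$, and write $(z',c')=\theta'(1,e)$. The nondecreasing map $\theta$ carries $\theta'\,ds$ to Lebesgue measure on its range, and is one-to-one off its intervals of constancy. Hence $e\circ\theta^{-1}$ is integrable. It follows that $z$ traces the graph of an absolutely continuous arc whose integral cost is at most the increment of $c$.

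Let $m=1+|\dot{\bar x}|+|\bar L|$, and use $s=\int_{\bar a}^tm\in[0,T]$ as a parameter. We keep the same names for functions of $t$ and of $s$, and primes denote derivatives in $s$. The minimizer determines the bounded function
$$
\bar w(s)=(\bar z,\bar z',\bar L/m)=(\bar z,(1,\bar e)/m)\in\mathcal K .
$$

Apply Lemma 5.2 to $E$ on $\bar z(s)+(\rho/2)\mathbb B$, with the norm in (A2), $e_0=\bar e$, $\alpha=1/m$ and $\mu=2m$. This gives a multifunction $G_s$ of rank $8\kappa$. Define
$$
C^0(s)=\operatorname{gph}G_s\ \cup\ \{(y,r(1,e))\in\mathcal K:|y-\bar z(s)|\le\rho/2,\ r\ge3\}.
$$
This set is closed and depends measurably on $s$. Its two parts are separated, since $r\le2$ on the first. It agrees with $\mathcal K$ on a ball about $\bar w(s)$ whose radius depends on $s$ only through an upper bound for $m(s)$.

Fix a sequence $\phi_1,\phi_2,\dots$ of tangent fields that is dense among all tangent fields in the $C^1$ norm. At each $z\in S$, their values span $\Lambda(z)^\perp$.

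We shall use the following invariance property. If $z'=\sum_ju_j(s)\psi_j(z)$, with finitely many tangent fields $\psi_j$ and bounded $u_j\ge0$, then $z$ remains in $S$ once it is there. Indeed, if $y\in S$ is nearest to $z$, then $\langle z-y,\psi_j(y)\rangle\le0$. So $(d_S(z)^2)'\le Kd_S(z)^2$ for some constant $K$, and Gronwall's lemma applies.

**Consequences of Regularity.**

**5.4. Lemma.** *Let $e_0$ be regular at $z_0$. Let $\psi_1,\dots,\psi_k$ be tangent fields whose values at $z_0$ form a basis of $\Lambda(z_0)^\perp$.*

(i) *For each $r_0>0$ there is a constant $K$ such that*
$$
|\nu|\le K\big(\lambda+\textstyle\sum_j|\langle q,\psi_j(z)\rangle|\big)
$$
*for all $z$ near $z_0$ and all normals $\nu=(\omega,q,-\lambda)$ to $\mathcal K$ at points near $(z_0,r_0(1,e_0))$. In particular, regularity persists at nearby pairs $(z,e)\in\operatorname{epi}L$ with $z\in S$.*

(ii) *If $e_0$ is accessible, then*
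$$
E_0(y)=\{e\in E(y):(1,v)\in\operatorname{span}\{\psi_1(y),\dots,\psi_k(y)\}\}
$$
*has the Aubin property at $(z_0,e_0)$. Moreover, each $f\in\mathbb R^{1+n}$ admits $r_i\to\infty$ and $e_i\to e_0$ in $E(z_0)$ with $r_i(1,v_i)-f\in\Lambda(z_0)^\perp$.*

*Proof.* If (i) failed, a limit of unit normals would be a unit normal $(\omega,q,0)$ with $q\in\Lambda(z_0)$. By (5.8), this contradicts regularity.

For (ii), part (i) allows Lemma 5.1 to be used with the matrices $A_y(u,c)=(0,\sum_ju_j\psi_j(y),c)$. Let $y,y'$ be near $z_0$, and let $e\in E_0(y)$ be near $e_0$, with $(1,v)=\sum_ju_j\psi_j(y)$. Take
$$
w_0=(y,1,e),\qquad w_1=\big(y',\textstyle\sum_ju_j\psi_j(y'),\gamma\big),\qquad A=A_{y'}.
$$
We obtain $(y',r'(1,e'))\in\mathcal K$ within $O(|y'-y|)$ of $w_0$, with $e'\in E_0(y')$. Hence $|e'-e|=O(|y'-y|)$.

For the last assertion, take $w_0=(z_0,1,e_0)$ and $w_1=(z_0,(1,v_0)+f/i,\gamma_0)$, and multiply the resulting velocity by $i$. ∎

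**5.5. Lemma.** *There are $J_0$, $K_0$ and $\varrho_0>0$ such that, for almost every $s$, every normal $\nu=(\omega,q,-\lambda)$ to $C^0(s)$ at a point within $\varrho_0$ of $\bar w(s)$ obeys*
$$
|\nu|\le K_0\Big(|\lambda|+\sum_{j\le J_0}|\langle q,\phi_j(\bar z(s))\rangle|\Big).
$$

*Proof.* Consider only times at which (A2) holds and $\bar e(t)$ is an essential value. If the lemma fails, there are such times $t_k\to t$ and unit normals $\nu_k$, at points whose distance from $\bar w(t_k)$ tends to zero, with $\nu_k\to(\omega,q,0)$ and $q\in\Lambda(\bar z(t))$.

The Lipschitz property of $G_s$ gives $|\omega|\le8\kappa|q|$, so $q\ne0$. Therefore $N_S(\bar z(t))$ is not pointed. By (Q), a subsequence of $\bar e(t_k)$ converges to a regular essential value $e$.

Since $m(t_k)$ is bounded, $\nu_k$ is normal to $\mathcal K$ for large $k$. Its limit is normal to $\mathcal K$ at $(\bar z(t),r(1,e))$ for some $r>0$. By (5.8), this contradicts regularity. ∎

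**The Auxiliary System.** One construction serves for both theorems. Fix an integer $N\ge1$.

*Comparison velocities.* The set
$$
Q=\{(\bar z(t),r(1,e)):t\in I,\ r\ge4,\ e\text{ is regular at }\bar z(t)\}
$$
is relatively open in a closed set, by Lemma 5.4(i). Write it as the union of an increasing sequence of compact sets $Q_N$. By compactness, we may choose $J\ge\max\{N,J_0\}$ so that the estimate of Lemma 5.4(i) holds uniformly near $Q_N$ with the fields $\phi_1,\dots,\phi_J$.

Let $\Phi(\tau,\cdot)$ be the composition of the flows of these fields for times $\tau_1,\dots,\tau_J$. The map $\Phi$ is $C^2$, and
$$
\Phi(0,z)=z,\qquad \Phi_{\tau_j}(0,z)=\phi_j(z),\qquad \Phi(\tau,S)\subseteq S\ \text{ for }\tau\ge0.
$$

*End pieces.* For Theorem 1.3, and at any endpoint interior to $S$, take $G^a\equiv\{0\}$ and let $P_a$ be the identity of $\mathbb R^{1+n}$. Do likewise at $\bar b$.

When (E) is used at $\bar a$, let $P_a$ be the orthogonal projection onto $\Lambda(\bar z(\bar a))^\perp$, regarded as a map into that subspace. By item 3, the fields in Lemma 5.4 can be chosen so that $(1,v_a)$ has positive coordinates in their basis. Apply Lemma 5.2 to $E_0$, with $e_0=e_a$ and $\alpha=1/N$, on fixed neighbourhoods so small that these coordinates remain positive.

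The resulting $G^a$ has rank $O(1/N)$ and contains $(1,e_a)/N$ at $\bar z(\bar a)$. Its trajectories preserve $S$ forward in $s$. When (E) is used at $\bar b$, construct $P_b$ and $G^b$ in the same way. The trajectories of $G^b$ preserve $S$ backward in $s$.

*Constraints.* The state is $(\tau,c,y_a,c_a,y_b,c_b)$. We apply Proposition 5.3 to its deviation from the constant $(0,0,\bar z(\bar a),0,\bar z(\bar b),0)$. Put $z=\Phi(\tau,\bar z(s))$, so that $z'=\Phi_z\bar z'+\Phi_\tau\tau'$. System (5.1) is
$$
(z,z',\bar L/m+c')\in C^0(s),\quad (y_a,y_a',c_a')\in\operatorname{gph}G^a,\quad (y_b,y_b',c_b')\in\operatorname{gph}G^b,\quad \tau\ge0 .
$$
Let $\bar l$ be the optimal endpoint cost. The endpoint map is
$$
B=\Big(y_a(0),\ y_b(T),\ \bar l-[c+c_a+c_b]_0^T;\ \ P_a(z(0)-y_a(T));\ \ P_b(y_b(0)-z(T))\Big).
$$
The set $C_0$ is $\operatorname{epi}l\times\{0\}\times\{0\}$, restricted to a small closed neighbourhood of the nominal value of $B$. Let $\sigma_k$ lower the scalar coordinate of $B$ by $1/k$.

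*Verification of the hypotheses.* Suppose that a solution with small deviation had $B+\sigma_k\in C_0$. The curve $z$ lies in $S$. Where (E) is used, the end piece lies in $S$ by item 1 and invariance, and it joins $z$ by item 2. Otherwise the end piece is constant and joins $z$ directly.

By the Erdmann transform, the concatenation of $y_a$, $z$ and $y_b$ is then the graph of an admissible arc. Its cost is at least $1/k$ below that of $\bar x$, which is impossible.

Let $U^0(s)$ consist of $0$ and of the controls $(u,u_c)\in N\mathbb B$ for which
$$
\Big(\bar z,\ \bar z'+\sum_ju_j\phi_j(\bar z),\ \bar L/m+u_c\Big)\in Q_N .
$$
Let $U(s)=U^0(s)\times U^a\times U^b$. Here $U^a=\{0,(1,e_a)/N\}$ if (E) is used at $\bar a$, and $U^a=\{0\}$ otherwise; $U^b$ is defined similarly.

For small $\varrho$, condition (5.2) holds for the first factor by Lemma 5.5 and the choice of $J$. It holds for the other two factors because $G^a$ and $G^b$ are Lipschitz. Thus Proposition 5.3 applies.

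**Proof of Theorem 1.3.** Write the endpoint multiplier as $(\zeta_a,\zeta_b,-\lambda_N;\,q_{aN};\,q_{bN})$. Its first block is normal to $\operatorname{epi}l$, so $\lambda_N\ge0$.

Variations of $c$, $c_a$ and $c_b$ in 5.3(iii) show that all three cost components of $\nu$ equal $-\lambda_N$. Write the blocks of $\nu$ as
$$
(\omega_N,q_N,-\lambda_N),\qquad(\omega^a,q^a,-\lambda_N),\qquad(\omega^b,q^b,-\lambda_N).
$$

Variations of $y_a$ give $(q^a)'=\omega^a$, $q^a(0)=\zeta_a$ and $q^a(T)=q_{aN}$. By 5.3(i), $|\omega^a|\le O(1/N)(\lambda_N+|q^a|)$. The same argument gives $q^b(0)=q_{bN}$ and $q^b(T)=-\zeta_b$, with the same bound. Gronwall's lemma yields
$$
\|q^a-q_{aN}\|_\infty+\|q^b-q_{bN}\|_\infty\le O(1/N)\,(\lambda_N+|q_{aN}|+|q_{bN}|). \tag{5.9}
$$

Assign to $q_N$ the endpoint values $q_{aN}$ and $q_{bN}$, and put $g_{jN}=\langle q_N,\phi_j(\bar z)\rangle$. Variations of $\tau_j$ give, for $j\le J$ and Lipschitz $\eta\ge0$,
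$$
[\eta g_{jN}]_0^T\le\int_0^T\Big(\eta'g_{jN}+\eta\big(\langle\omega_N,\phi_j(\bar z)\rangle+\langle q_N,\nabla\phi_j(\bar z)\bar z'\rangle\big)\Big)ds. \tag{5.10}
$$

By 5.3(i), $(\omega_N,q_N)$ belongs almost everywhere to the convex hull of
$$
\Sigma_N(s)=\{(\omega',q'):(\omega',q',-\lambda_N)\in N_{\mathcal K}(\bar w(s)),\ \ \langle q',\phi_j(\bar z)\rangle=g_{jN}(s)\ \ \forall j\le J\}.
$$
Lemma 5.5 bounds every element of this set:
$$
|(\omega',q')|\le K_0\Big(\lambda_N+\sum_{j\le J_0}|g_{jN}(s)|\Big). \tag{5.11}
$$
By (5.9), (5.11) and the nontriviality in Proposition 5.3, we may normalize so that
$$
\lambda_N+|q_{aN}|+|q_{bN}|+\sum_{j\le J_0}\|g_{jN}\|_1=1. \tag{5.12}
$$

Now $(\omega_N,q_N)$ is bounded in $L^1$. By (5.10), off an interior null set, $g_{jN}$ is a nonincreasing function plus the primitive of a function bounded in $L^1$. Its endpoint values are bounded too. So for each fixed $j$, the supremum and the variation of $g_{jN}$ are bounded for $N\ge j$. Returning to (5.11), we see that the sets $\Sigma_N(s)$ are uniformly bounded.

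Pass to a subsequence along which $\lambda_N\to\lambda$, the endpoint values converge, and $(\omega_N,q_N)\to(\tilde\omega,q)$ weakly*. Give $q$ the limiting endpoint values. By Helly's theorem and a diagonal choice, we may also assume that
$$
g_{jN}\to\langle q,\phi_j(\bar z)\rangle\quad\text{almost everywhere and in }L^1,\ \text{for each }j.
$$
Hence (5.12) passes to the limit, which proves nontriviality.

For almost every $s$, each cluster point $(\omega',q')$ of points of $\Sigma_N(s)$ satisfies
$$
(\omega',q',-\lambda)\in N_{\mathcal K}(\bar w(s)),\qquad q'-q(s)\in\Lambda(\bar z(s)).
$$
By the theorems of Carathéodory and Mazur, $(\tilde\omega,q)$ lies in the convex hull of such points. Return to the variable $t$ and put $\omega=m\tilde\omega$. Then (5.8) gives (a) and the identity in (c).

Taking $\eta=1$ in (5.10) and passing to the limit gives (b) for each $\phi_j$. Density extends it to every tangent field. Estimate (5.9) and the closedness of the normal cone to $\operatorname{epi}l$ give (d), after division by $\lambda$ if $\lambda>0$.

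It remains to prove the inequality in (c). Work outside the countably many exceptional null sets. Suppose that $(\bar z,r(1,e))\in Q$ and $r(1,v)-\bar z'\in\Lambda(\bar z)^\perp$. The latter vector is a finite sum $\sum_ju_j\phi_j(\bar z)$, and $(u,r\gamma-\bar L/m)\in U^0(s)$ for all large $N$. By 5.3(ii) and the convergence of $g_{jN}$,
$$
\langle q,r(1,v)-\bar z'\rangle\le\lambda(r\gamma-\bar L/m).
$$
Since $\langle q,\bar z'\rangle=\lambda\bar L/m$, this says that $\langle q,(1,v)\rangle\le\lambda\gamma$. By Lemma 5.4, with $f=\bar z'$, every accessible point is a limit of such points $e$. ∎

**Proof of Theorem 3.1.** Use the end pieces constructed above at each endpoint not interior to $S$. At such an endpoint $\bar a$, the choice of $P_a$, 5.3(ii) and (5.9) give
$$
q(\bar a)\in\operatorname{span}\mathcal T(\bar z(\bar a)),\qquad\langle q(\bar a),(1,v_a)\rangle\le\lambda\gamma_a. \tag{5.13}
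$$
The corresponding statement holds at $\bar b$.

There is nothing to prove if $\lambda=1$, so let $\lambda=0$. Put $g_j=\langle q,\phi_j(\bar z)\rangle$. Condition (a), (5.8) and Lemma 5.5 give
$$
|(\omega/m,q)|\le K_0\sum_{j\le J_0}|g_j|\quad\text{a.e.} \tag{5.14}
$$

Suppose that $q=0$ almost everywhere. Then $\omega=0$, and (1.1) gives $-q(\bar a)\in\mathcal N(\bar z(\bar a))$ and $q(\bar b)\in\mathcal N(\bar z(\bar b))$. At an endpoint interior to $S$, this cone is $\{0\}$.

Otherwise the linear form $q(\bar a)$ is nonnegative on $\mathcal T(\bar z(\bar a))$ and, by (5.13), nonpositive at a relative interior point. So it vanishes on that cone, and (5.13) gives $q(\bar a)=0$. The same reasoning gives $q(\bar b)=0$. This contradicts nontriviality, and therefore $\|q\|_{L^1}>0$.

Now let (C) hold on a compact interval $I'\subseteq I$. We claim that for some integer $k$,
$$
|q|\le k\max_{j\le k}g_j^+\quad\text{and}\quad|q|\le k\max_{j\le k}(-g_j)^+\quad\text{a.e. on }I'. \tag{5.15}
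$$
Suppose that the first inequality fails for every $k$. Choose violating times $t_k$ at which (c) and (5.14) hold. Along a subsequence, $t_k\to t\in I'$ and $q(t_k)/|q(t_k)|\to\nu$. Then $\nu\in\mathcal N(\bar z(t))$, while (5.14) shows that $\nu\notin\Lambda(\bar z(t))$.

By Lemma 5.4, each point accessible at $\bar z(t)$ is a limit of points accessible at $\bar z(t_k)$. So (c) gives $\langle\nu,(1,v)\rangle\le0$ for all accessible $(v,\gamma)$, contrary to (C). The second inequality follows by the same argument with $-\nu$.

Combining (1.1), (5.14) and (5.15), we find a constant $K$ such that, for $t_1<t_2$ in a subset of $I'$ of full measure,
$$
|q(t_2)|\le K|q(t_1)|+K\int_{t_1}^{t_2}m|q|\,dt,\qquad |q(t_1)|\le K|q(t_2)|+K\int_{t_1}^{t_2}m|q|\,dt .
$$
Gronwall's lemma, applied in both directions, gives
$$
\operatorname*{ess\,sup}_{I'}|q|\le K\exp(K\|m\|_1)\operatorname*{ess\,inf}_{I'}|q| .
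$$
Since $\|q\|_{L^1}>0$, the left side is positive for every sufficiently large compact subinterval $I'$ of $(\bar a,\bar b)$. If (C) holds on all of $I$, we may take $I'=I$. Both lower bounds follow. ∎
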